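\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gh}{\widehat{g}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Iterated anisotropic local constant smoothing\\ resolves smooth jump boundaries at nearly the minimax rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In images of a spreading fire, as in many regression problems, the response jumps across an unknown boundary that a smoother should leave sharp. Thompson and Braun proposed an anisotropic local constant estimator for such data. With $q$ regressors and the true regression function inside the range kernel, they obtained the pointwise rate $O(n^{-1/(q+2)})$. We study the feasible estimator, iterated on the same data with decreasing bandwidths. For a random design and a boundary of any H\"older smoothness $\beta>1$, we prove that $O(\log\log n)$ iterations give uniform consistency outside a band around the boundary of width $n^{-\beta/(\beta+q-1)}$, up to logarithms. No method can improve this exponent, and the iteration attains it without fitting a boundary or searching over orientations. One more local constant smooth gives the pointwise rate $O(n^{-2/(q+4)})$. With a local polynomial as the last smooth, the integrated risk is minimax up to a logarithmic factor in the boundary term. Equally spaced designs are also covered.
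\end{abstract}

\section{Introduction}

A change-point regression function is smooth except on a set $D$ across which it jumps. With one regressor, $D$ consists of points. With two it consists of curves, such as the front between fuel and burnt ground. An ordinary kernel smoother averages across $D$. With $n$ observations and $q$ regressors, its mean squared error over the image is then of order $n^{-1/(q+1)}$ at best, however smooth the pieces are (Arias-Castro, Salmon and Willett, 2012).

Image filters reduce this blurring with a range kernel, which discounts observations whose intensity differs from that of the target point (Yaroslavsky, 1985; Tomasi and Manduchi, 1998). The anisotropic local constant (ALC) estimator of Thompson and Braun (2020) is a regression version of this idea. Their main theorem places the unknown regression function in the range kernel and gives weak consistency, with pointwise rate $O(n^{-1/(q+2)})$. For an estimated pilot they obtain consistency without a rate. They also propose to iterate, with each fit as the next pilot, and they leave open how to choose the bandwidths and what iteration gains. Thompson (2024) develops the iteration as a practical method. With fixed bandwidths it is known in computer vision as the rolling guidance filter (Zhang et al., 2014).

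The closest theory is that of Arias-Castro, Salmon and Willett (2012) and Salmon, Willett and Arias-Castro (2012), for data on a grid. Suppose the pieces have smoothness $\alpha$ and the pilot is uniformly accurate outside a band of width $\Delta$ around $D$. The second paper bounds the risk of the resulting local polynomial filter by a multiple of $n^{-2\alpha/(2\alpha+q)}+\Delta$. It verifies the hypothesis for a linear pilot, where $\Delta$ is the design spacing $n^{-1/q}$ up to logarithms. In two-dimensional image models, Maleki, Narayan and Baraniuk (2012) show that nonlocal means with isotropic patches is limited to the rate $n^{-1/2}$ even for smooth edges. They reach $n^{-2/3}$, up to logarithms, for piecewise constant images with $C^2$ edges by searching over rotated, elongated patches (Maleki, Narayan and Baraniuk, 2013).

For a random design and a boundary of smoothness $\beta$, the minimax integrated risk has order
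\begin{equation}\label{eq:minimax}
 n^{-2\alpha/(2\alpha+q)}+n^{-\beta/(\beta+q-1)}.
\end{equation}
This is attained, up to logarithms, by fitting the boundary explicitly (Korostelev and Tsybakov, 1993) or by least squares over deep networks (Imaizumi and Fukumizu, 2022). For $q\ge2$ and $\beta>1$, the second term is polynomially smaller than the design spacing.

In this paper we show that the ALC iteration reaches the second term of \eqref{eq:minimax}, up to logarithms, for every $\beta>1$ and in every dimension (Theorem 1). It uses one nonnegative kernel, deterministic bandwidths and no sample splitting. A final smooth then improves the pointwise rate of Thompson and Braun to $O(n^{-2/(q+4)})$, with no knowledge of the regression function. Its local polynomial version attains \eqref{eq:minimax}, with a logarithmic factor in the second term only (Theorem 2). To our knowledge, no filter built from a spatial kernel and a range kernel was previously known to exploit boundary smoothness of every order.

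The mechanism is that a blurred pilot is steep across $D$. A narrow range kernel therefore selects a thin strip that follows a level set of the pilot. We show that averaging over these strips gives a steeper fit whose level sets follow $D$ more closely. That range kernels smooth along level lines is known (Buades, Coll and Morel, 2006). Refining weights by iteration goes back to Polzehl and Spokoiny (2000), and windows that flatten as a direction is learned appear in Hristache, Juditsky and Spokoiny (2001). The new ingredient is the contraction estimate \eqref{eq:contract}, which lets the strips follow a curved boundary to any order.

\section{Anisotropic smoothing for kernel regression}

We observe
\[
 Y_i=g(X_i)+\epsilon_i,\qquad X_i\in[0,1]^q,\qquad i=1,\dots,n.
\]
Throughout, $|\cdot|$ and $\dist$ refer to the maximum norm. Let $k$ be a univariate kernel and let $K(x)=k(x_1)\cdots k(x_q)$. Given spatial bandwidths $h_j$ and range bandwidths $r_j$, set $\gh_{-1}\equiv0$ and
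\begin{equation}\label{eq:alc}
 \gh_j(x)=
 \frac{\sum_{i=1}^nY_i\,K\!\left(\frac{X_i-x}{h_j}\right)k\!\left(\frac{\gh_{j-1}(X_i)-\gh_{j-1}(x)}{r_j}\right)}
 {\sum_{i=1}^nK\!\left(\frac{X_i-x}{h_j}\right)k\!\left(\frac{\gh_{j-1}(X_i)-\gh_{j-1}(x)}{r_j}\right)},
 \qquad j=0,1,\dots,d,
\end{equation}
with $0/0=0$. Thus $\gh_0$ is the isotropic local constant estimator, and $\gh_j$ is the ALC estimator with pilot $\gh_{j-1}$. The index $j$ counts iterations. Within an iteration, all coordinates share one bandwidth.

Let $\mathcal H(\alpha,L)$ be the usual H\"older class. Its members have partial derivatives of order at most $\lceil\alpha\rceil-1$ bounded by $L$, and those of top order are H\"older with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $L$. We write $x=(s,x_q)$ with $s\in\R^{q-1}$. When $q=1$, the variable $s$ is absent and functions of $s$ are constants.

\section{Uniform consistency of the iterated anisotropic local constant estimator}

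Fix $\alpha\ge1$, $\beta>1$ and $L\ge4$. We estimate $g$ on the interior region $\Omega=[1/L,1-1/L]^q$, and $D$ denotes the set of discontinuities of $g$. Our assumptions are as follows.

\begin{itemize}
\item[T1] The kernel $k$ is an even $C^\infty$ probability density on $\R$, supported in $[-1,1]$, with $k(0)>0$. For some $C$, we have $|k'|+|k''|\le Ck\,(1+|\log k|)^C$ wherever $k>0$. An example is $k(v)\propto\exp\{-1/(1-v^2)\}\one\{|v|<1\}$.

\item[T2] The errors are independent of each other and of the design. They have mean zero, and $E e^{\zeta\epsilon_i}\le e^{\sigma^2\zeta^2/2}$ for all real $\zeta$.

\item[T3] The function $g$ is measurable. For each $x_0\in\Omega$, after a permutation of the coordinates,
\begin{equation}\label{eq:local}
 g(x)=g_0(x)+J(x)\one\{x_q>\varphi(s)\}\qquad\text{for }|x-x_0|\le1/L.
\end{equation}
Here $g_0,J\in\mathcal H(\alpha,L)$ on $\R^q$, $|J|\ge1/L$, and $\varphi\in\mathcal H(\beta,L)$ on $\R^{q-1}$. On the graph of $\varphi$, either one-sided value is allowed. The graph need not meet the cube.

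\item[T4] One of two designs is used. In the \emph{random design}, the $X_i$ are i.i.d.\ with an $L$-Lipschitz density $p$ satisfying $1/L\le p\le L$, and we put $\kappa=\beta/(\beta+q-1)$. In the \emph{equally spaced design}, the $X_i$ form the grid of spacing $n^{-1/q}$, and we put $p\equiv1$ and $\kappa=1/q$.
\end{itemize}

Constants $c,C>0$ may change from line to line and depend only on $q,\alpha,\beta,L,\sigma$ and $k$. To define the bandwidths, let
\[
 a=2q+4\lceil\beta\rceil,\qquad \gamma=\frac1{2a^2},\qquad h_*=n^{-\kappa/\beta},\qquad \lambda_0=h_*^{(\beta-1)/(a-1)},
\]
and set
\begin{equation}\label{eq:schedule}
 \lambda_j=\lambda_0^{(1+\gamma)^{-j}},\qquad h_j=h_*/\lambda_j,\qquad r_j=\lambda_j^{a\gamma},\qquad w_j=n^{-\kappa}\lambda_j^{-a}.
\end{equation}
The number $w_j$ does not enter the estimator. It measures the width over which $\gh_j$ blurs a jump.

\textbf{Theorem 1 }\textit{Assume T1--T4. There are constants $A,C_0\ge1$ such that the following holds for all large $n$, uniformly in $g$. If $\lambda_d\le(\log n)^{-A}$, then with probability at least $1-n^{-2}$,}
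\[
 |\gh_d(x)-g(x)|\le\lambda_d\qquad\textit{for all }x\in\Omega\textit{ with }\dist(x,D)>\Delta_d:=C_0^{d+1}w_d.
\]
\textit{The largest such $d$, denoted $d_n$, satisfies}
\[
 d_n\le C\log\log n,\qquad \Delta_{d_n}\le n^{-\kappa}(\log n)^C.
\]

\textit{Proof.} Put $\rho_j=\lambda_j^\gamma$, so that $r_j=\rho_j^a$. The definitions give $w_0=h_0=\lambda_0^{(a-\beta)/(\beta-1)}$ and, for $j\ge1$,
\begin{equation}\label{eq:ratios}
 \lambda_{j-1}=\rho_j\lambda_j,\qquad \rho_{j-1}=\rho_j^{1+\gamma},\qquad h_j=\rho_jh_{j-1},\qquad w_j=r_jw_{j-1}.
\end{equation}
Both designs have $n^{1-\kappa}h_*^{q-1}\ge1$. By the choice of $a$, for every $j\ge0$,
\begin{equation}\label{eq:sizes}
 w_j\le h_j\le\lambda_j^3,\qquad h_j^\beta/w_j=\lambda_j^{a-\beta}\le\lambda_j^3,\qquad
 n\lambda_j^{3q}h_j^{q-1}w_j\ge\lambda_j^{2q+1-a}\ge\lambda_j^{-6}.
\end{equation}
Since $\log(1/\lambda_d)\ge1$, we have $(1+\gamma)^d\le\log(1/\lambda_0)\le\log n$. Hence $d\le C\log\log n$, whatever the value of $A$. Maximality gives $\lambda_{d_n}>(\log n)^{-A(1+\gamma)}$, and the last assertion of the theorem follows.

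Write $F\lesssim G$, or $F=\widetilde O(G)$, if $|F|\le(\log n)^CG$ with $C$ independent of $j$ and $A$. For example, $C^d\lesssim1$. Finitely many such exponents occur below. We fix $A$ so large that, for each of them, $(\log n)^C\lambda_j^{\gamma^2}\to0$ uniformly in $j\le d$. A gain of $\rho_j^\gamma=\lambda_j^{\gamma^2}$ therefore absorbs every factor hidden by $\lesssim$.

\textit{Step 1: localization and a single good event.}
The set $\Omega$ is covered by boundedly many cubes $\{|x-x_0|\le1/(2L)\}$ with $x_0\in\Omega$. Fix one of them and let $Q=\{|x-x_0|\le1/L\}$. Redefine $g$ outside $Q$ by \eqref{eq:local}, and extend $p$ to $\R^q$ with the same bounds. Define the measures
\[
 \mu=\frac1n\sum_{X_i\in Q}\delta_{X_i}+\one_{Q^c}\,p\,dx,\qquad
 \eta=\frac1n\sum_{X_i\in Q}\epsilon_i\delta_{X_i}.
\]
With $H(\xi,\zeta)=K(\xi)k(\zeta)$, consider on all of $\R^q$ the recursion
\begin{equation}\label{eq:global}
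 \gh_j(x)=\frac{\int\omega_x\,(g\,d\mu+d\eta)}{S(x)},\qquad
 \omega_x(y)=H\!\left(\frac{y-x}{h_j},\frac{\gh_{j-1}(y)-\gh_{j-1}(x)}{r_j}\right),
\end{equation}
where $S(x)=\int\omega_x\,d\mu$. The value at $x$ involves only points within $(d+1)h_0=o(1)$ of $x$. So \eqref{eq:global} agrees with \eqref{eq:alc} for $|x-x_0|\le3/(4L)$, and we may work with \eqref{eq:global}.

Let $t(x)=x_q-\varphi(s)$. The change of variables $x\mapsto(s,t)$ preserves volume and is bi-Lipschitz. In these coordinates, partition $\R^q$ into boxes with sides $\lambda_j^3h_j$ in the $s$ directions and $\lambda_j^3w_j$ in the $t$ direction. Call these the cells of level $j$. By \eqref{eq:sizes}, the volume $|I|$ of such a cell satisfies $n|I|\ge\lambda_j^{-6}$. Let $\mathcal E$ be the event that $\max_i|\epsilon_i|\le\log n$ and
\[
 \Big|\mu(I)-\int_Ip\Big|+|\eta(I)|\le(\log n)\lambda_j^3|I|
 \qquad\text{for every cell $I$ of every level }j\le d.
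\]

We claim that $\mathbb P(\mathcal E)\ge1-n^{-3}$. Only cells that meet $Q$ matter, and there are at most $Cn$ per level. For the random design, Bernstein's inequality shows that the number of points in $I\cap Q$ is within $\frac12(\log n)\sqrt{n|I|}$ of its mean, except with probability $2e^{-c\log^2n}$. For the grid, counting the lattice cubes that meet the boundary of $I\cap Q$ gives
\[
 \big|\mu(I)-|I|\big|\le Cn^{-1/q}(\lambda_j^3h_j)^{q-1}=C\lambda_j^{a-3}|I|.
\]
Given a design with these counts, T2 gives $|n\eta(I)|\le\frac12(\log n)\sqrt{n|I|}$ and $|\epsilon_i|\le\log n$, each except with probability $2e^{-c\log^2n}$. A union bound proves the claim.

From now on we argue deterministically on $\mathcal E$. There $c|I|\le\mu(I)\le C|I|$, and $\eta$ has total variation $\lesssim|I|$ on $I$. Subtracting from a bounded function $\psi$ its value at one point of a level $j$ cell gives
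\begin{equation}\label{eq:cell}
 \Big|\int_I\psi\,d\eta\Big|+\Big|\int_I\psi\,d\mu-\int_I\psi p\Big|
 \lesssim|I|\Big(\lambda_j^3\sup_I|\psi|+\osc_I\psi\Big).
\end{equation}
This holds for all $\psi$ at once, including those that depend on the data.

\textit{Step 2: the induction hypothesis.}
For $z\in\R^{q-1}$, let $z^*=(z,\varphi(z))$ and $b=\nabla\varphi(z)$. Let $\varphi_z$ be the Taylor polynomial of $\varphi$ at $z$ of degree $\lceil\beta\rceil-1$. Put
\[
 k_0(v)=\int_{\R^{q-1}}K(U,b\cdot U+v)\,dU,\qquad k_j=k\quad(j\ge1).
\]
These are even probability densities with $k_j(0)\ge c$ and $k_j+|k_j'|\le C$. Let $\Phi_j$ be the distribution function of $k_j$. Define the local widths
\[
 W_0=h_0,\qquad W_j=\frac{r_jW_{j-1}}{|J(z^*)|\,k_{j-1}(0)},
\]
so that $C^{-j}\le W_j/w_j\le C^j$. Define a chart and a rescaled estimator by
\[
 \chi_j(u,v)=\big(z+h_ju,\ \varphi_z(z+h_ju)+W_jv\big),\qquad
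 F_j(u,v)=\frac{\gh_j(\chi_j(u,v))-g_0(z^*)}{J(z^*)}.
\]
Let $R=qL+4$ and $G_j(s,t)=\gh_j(s,\varphi(s)+t)$. For a multi-index $m$, $|m|$ denotes its order. We prove by induction on $j=0,\dots,d$ that $\gh_j$ is $C^\infty$ and that the following statements hold, (a) and (b) for every $z$.
\begin{itemize}
\item[(a)] For $|u|\le1$, $|v|\le R$, $l\in\{0,1\}$ and $1\le|m|\le a$,
\[
 \big|\partial_v^l\{F_j(u,v)-\Phi_j(v)\}\big|\le\rho_j,\qquad
 |\partial_u^m\partial_v^lF_j(u,v)|\le\lambda_jr_j^{|m|}.
\]
\item[(b)] For $|u|\le1$ and $|v|\ge R$, we have $|\gh_j-g|\le\lambda_j$ at $\chi_j(u,v)$.
\item[(c)] Everywhere, $h_j|\nabla_sG_j|+w_j|\partial_tG_j|\le\rho_j^{-1}$.
\end{itemize}

Fix $j$, and assume these statements at level $j-1$ if $j\ge1$. The case $j=0$, in which the pilot is constant, is treated alongside. We drop the index $j$ from $h,w,W,r,\rho,\lambda$ and $\chi$. Put $\theta=W/h$. Then $\theta=1$ if $j=0$, and $\theta\lesssim\rho^{a-1}$ if $j\ge1$. For $|u|\le3$, Taylor's theorem and \eqref{eq:sizes} give
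\begin{equation}\label{eq:chart}
 \chi(u,v)=z^*+h\big(u,\ b\cdot u+e(u)+\theta v\big),\qquad
 t(\chi(u,v))=W\{v+\widetilde O(\lambda^3)\},
\end{equation}
where $e$ is a polynomial of bounded degree with coefficients $O(h)$.

\textit{Step 3: the weights average out the noise.}
Let $x\in\R^q$. As $y$ runs over a cell of level $j$, the vector $(y-x)/h$ varies by at most $C\lambda^3$. If $j\ge1$, then (c) at level $j-1$ shows that $\gh_{j-1}(y)/r$ varies by at most $C\lambda^3/(\rho_{j-1}r)$. Moreover,
\begin{equation}\label{eq:slack}
 \rho_{j-1}r=\lambda^{\gamma(1+\gamma+a)}\ge\lambda^{1/2}.
\end{equation}
So on each cell the argument of $H$ in \eqref{eq:global} stays in a cube of side $C\lambda^{5/2}$. In particular, $\omega_x\ge c$ on the cell containing $x$. Hence $S(x)\ge c/n$ for every $x$, and $\gh_j$ is $C^\infty$.

Treating $k\ge n^{-4}$ and $k<n^{-4}$ separately in T1 gives $|k'|+|k''|\lesssim k+n^{-3}$. It follows that $|\nabla H|+|\nabla^2H|\lesssim H+n^{-2}$. Thus $\log(H+n^{-2})$ has Lipschitz constant $\lesssim1$, and $H+n^{-2}$ varies by at most a factor of two on each of these cubes.

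Let $\psi$ be $\omega_x$, or the function obtained from $\omega_x$ by replacing $H$ with one of its first partial derivatives. On each cell,
\[
 \sup_I|\psi|\lesssim\inf_I\omega_x+n^{-2},\qquad
 \osc_I\psi\lesssim\lambda^{5/2}\big(\inf_I\omega_x+n^{-2}\big).
\]
The cells meeting $\{|y-x|\le h\}$ have total volume at most one. Summing over them, and using \eqref{eq:cell} and $S(x)\ge c/n$, we get
\begin{equation}\label{eq:noise}
 \int|\psi|\,d\mu\lesssim S(x),\qquad \Big|\int\psi\,d\eta\Big|\lesssim\lambda^{5/2}S(x).
\end{equation}

\textit{Step 4: the pilot in the new chart.}
Fix $z$. If $j=0$, set $P\equiv0$. If $j\ge1$, let $r'=W_j/W_{j-1}$, so that $cr\le r'\le Cr$ and $\chi_j(u,v)=\chi_{j-1}(\rho u,r'v)$, and set
\[
 P(u,v)=\frac{|J(z^*)|}{r}\big\{F_{j-1}(\rho u,r'v)-F_{j-1}(0,0)\big\}.
\]
Since $k$ is even, the range factor in $\omega_x(y)$ equals $k(P(u',v')-P(u,v))$ when $x=\chi(u,v)$ and $y=\chi(u',v')$.

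For the rest of this step let $j\ge1$, and let $B=\{|u|\le3,\ |v|\le3R\}$. We use (a) at level $j-1$, together with $\lambda_{j-1}=\rho\lambda$ and $r_{j-1}\le r$. On $B$, for $1\le|m|\le a$,
\begin{equation}\label{eq:pilot}
 |\partial_u^mP|\le C\rho^{|m|+1}\lambda r^{|m|-1},\qquad
 |\partial_u^m\partial_vP|\le C\rho\lambda r^{|m|}.
\end{equation}
Also $\partial_vP=(\partial_vF_{j-1})(\rho u,r'v)/k_{j-1}(0)=1+O(\rho_{j-1}+r)$, and $P(0,0)=0$. Hence
\begin{equation}\label{eq:linear}
 |P-v|+|\partial_vP-1|\le C\rho^{1+\gamma}\qquad\text{on }B.
\end{equation}
The first bound in \eqref{eq:pilot} has lost a factor $r$. The range kernel sees only differences of $P$, and differences recover this factor. For any two points of $B$ and $1\le|m|\le a$,
\begin{equation}\label{eq:contract}
 |\partial_u^mP(u',v')-\partial_u^mP(u,v)|\le C\rho\lambda r^{|m|}.
\end{equation}
For $|m|<a$, this follows from the mean value theorem, using the first bound of \eqref{eq:pilot} at order $|m|+1$ and the second at order $|m|$. For $|m|=a$, it follows directly from the first bound, because $\rho^a=r$.

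We also need a bound beyond $B$. For any fixed constant $C_1$,
\begin{equation}\label{eq:outer}
 \sgn(v)P(u,v)\ge2R-1\qquad\text{if }|u|\le2,\ \ |v|\ge2R,\ \ |\chi(u,v)-z^*|\le C_1h.
\end{equation}
We prove this for $v>0$, the other case being symmetric. Choose a constant $c_0\in(0,1)$ such that $k_{j-1}\ge k_{j-1}(0)/2$ on $[-c_0,c_0]$. By (a), $P$ increases in $v$ while $0\le r'v\le c_0$. So \eqref{eq:linear} at $v=2R$ gives \eqref{eq:outer} in that range. If $c_0\le r'v\le R$, then (a) gives
\[
 F_{j-1}(\rho u,r'v)\ge\Phi_{j-1}(c_0)-\rho_{j-1}\ge\tfrac12+c.
\]
If $r'v\ge R$, the point lies above the graph and within $C_1h$ of $z^*$, so (b) gives $F_{j-1}(\rho u,r'v)=1+o(1)$. Since $F_{j-1}(0,0)=\frac12+o(1)$, both cases give $P\ge c/r\ge2R$.

\textit{Step 5: which points receive weight.}
Let $x=\chi(u,v)$ with $|u|\le1$. Call $y=\chi(u',v')$ \emph{active} if the argument of $H$ in $\omega_x(y)$ lies in $(-1,1)^{q+1}$. At other points, $H$ and all its derivatives vanish. An active point has $|y-x|\le h$, and so $|u'|\le2$. We claim that it also satisfies
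\begin{equation}\label{eq:support}
 |v'|\le2R\quad\text{if }|v|\le R,\qquad\qquad t(x)t(y)>0\quad\text{if }|v|\ge R.
\end{equation}
If $j=0$, then \eqref{eq:chart} gives $|v'-v|\le R-2$, and both claims follow.

Let $j\ge1$. If $|v|\le R$, then $x$ and $y$ are within $Ch$ of $z^*$, and $|P(u,v)|\le R+1$. If also $|v'|>2R$, then \eqref{eq:outer} makes the two values of $P$ differ by at least $R-2>1$, so $y$ is not active.

Next suppose $v\ge R$, so that $t(x)>0$, and suppose $t(y)\le0$. The segment from $x$ to $y$ meets the graph of $\varphi$, so both points are within $Ch$ of $z^*$. By \eqref{eq:chart}, $v'\le1$. Now \eqref{eq:linear} and \eqref{eq:outer} give $P(u,v)\ge R-1$ and $P(u',v')\le2$, so again $y$ is not active. The case $v\le-R$ is symmetric.

\textit{Step 6: proof of (a).}
For a function $f$ of $(u,v)$, let $\|f\|$ be the supremum of $|\partial_u^m\partial_v^lf|$ over $|u|\le1$, $|v|\le R$, $0\le|m|\le a$ and $l\in\{0,1\}$. With $x=\chi(u,v)$, write $F_j=N/M$, where
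\[
 M=\frac{S(x)}{p(z^*)h^{q-1}W},\qquad
 N=\frac1{p(z^*)h^{q-1}W}\int\omega_x\,\frac{(g-g_0(z^*))\,d\mu+d\eta}{J(z^*)}.
\]
Define
\[
 M^*(u,v)=\int_{-2R}^{2R}\int_{|U|\le1}K\big(U,\ b\cdot U+\theta(v'-v)\big)\,k\big(P(u+U,v')-P(u,v)\big)\,dU\,dv',
\]
and let $N^*$ be the same integral restricted to $v'>0$. We first show that
\begin{equation}\label{eq:approx}
 \|M-M^*\|+\|N-N^*\|\lesssim\lambda^3.
\end{equation}

Differentiate $M$ and $N$ under the integral sign, and let $\psi(y)=\partial_u^m\partial_v^l\omega_{\chi(u,v)}(y)$. By Step 5, $\psi\circ\chi$ vanishes outside $\{|u'|\le2,\ |v'|\le2R\}$. It is a finite sum of derivatives of $H$, evaluated at the argument in \eqref{eq:global}, multiplied by factors that do not depend on $y$. These factors are products of derivatives of $\chi/h$ and $P$ at $(u,v)$. By \eqref{eq:chart}, \eqref{eq:pilot} and \eqref{eq:linear}, $\psi\circ\chi$ is therefore bounded by $C$ and $C$-Lipschitz on $B$.

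By \eqref{eq:chart}, a cell that meets the support of $\psi$ has diameter $\lesssim\lambda^3$ in the chart. Such cells lie in $\chi(B)$. The chart has constant Jacobian $h^{q-1}W$, so their total volume is at most $Ch^{q-1}W$. On $\chi(B)$ we have $p=p(z^*)+O(h)$. We also have
\[
 \frac{g-g_0(z^*)}{J(z^*)}=\one\{v'>0\}+O(h),
\]
except in a strip $|v'|\lesssim\lambda^3$, where the left side is bounded. The cells that meet this strip have total volume and total $\mu$-measure $\lesssim\lambda^3h^{q-1}W$. Summing \eqref{eq:cell} over the cells now gives
\[
 \partial_u^m\partial_v^lM=\int\psi\circ\chi+\widetilde O(\lambda^3),\qquad
 \partial_u^m\partial_v^lN=\int_{v'>0}\psi\circ\chi+\widetilde O(\lambda^3).
\]
Both integrals may be restricted to $|u'|\le2$, $|v'|\le2R$. Deleting the polynomial $e$ of \eqref{eq:chart} from the argument of $K$ changes them by $O(h)$, and $h\le\lambda^3$. What remains are the corresponding derivatives of $M^*$ and $N^*$, written in the variable $u'=u+U$. This proves \eqref{eq:approx}.

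If $j=0$, then $M^*=k(0)$ and $N^*=k(0)\Phi_0(v)$ exactly. If $j\ge1$, then \eqref{eq:linear} and $\theta\lesssim\rho^{a-1}$ give, for $l\in\{0,1\}$,
\[
 \big|\partial_v^l\{M^*-k_0(0)\}\big|+\big|\partial_v^l\{N^*-k_0(0)\Phi_j(v)\}\big|\lesssim\rho^{1+\gamma}.
\]
In both cases $M^*\ge c$.

The variable $u$ enters $M^*$ and $N^*$ only through the difference $P(u+U,v')-P(u,v)$. Let $1\le|m|\le a$ and $l\in\{0,1\}$, and apply $\partial_u^m\partial_v^l$ to the integrand. Each resulting term is a bounded factor times a nonempty product of derivatives of this difference, with positive orders in $u$ that add up to $|m|$. By \eqref{eq:contract} and the second bound in \eqref{eq:pilot}, a derivative of order $i$ in $u$ is at most $C\rho\lambda r^i$. Therefore
\[
 |\partial_u^m\partial_v^lM^*|+|\partial_u^m\partial_v^lN^*|\le C\rho\lambda r^{|m|}.
\]
The quotient rule gives the same bound for $N^*/M^*$. It also gives $\|F_j-N^*/M^*\|\lesssim\lambda^3$, by \eqref{eq:approx}. Finally, $\rho r^a=\lambda^{\gamma(1+a^2)}\ge\lambda$, so $\lambda^3\le\rho\lambda r^{|m|}$. We conclude that
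\[
 |\partial_v^l(F_j-\Phi_j)|\lesssim\rho^\gamma\cdot\rho,\qquad
 |\partial_u^m\partial_v^lF_j|\lesssim\rho\cdot\lambda r^{|m|}.
\]
The factors $\rho^\gamma$ and $\rho$ absorb the logarithms, which proves (a).

\textit{Step 7: proof of (b) and (c).}
Let $x=\chi(u,v)$ with $|u|\le1$ and $|v|\ge R$. By \eqref{eq:support}, every active $y$ is strictly on the same side of the graph as $x$. Hence $|g(y)-g(x)|\le Ch\le C\lambda^3$. Applying \eqref{eq:noise} with $\psi=\omega_x$ gives $|\gh_j(x)-g(x)|\lesssim\lambda^{5/2}$, which proves (b).

At the same point $x$, the derivative along a bounded vector $\nu$ is
\[
 \partial_\nu\gh_j(x)=\frac1{S(x)}\int\partial_\nu\omega_x\,\big\{(g-\gh_j(x))\,d\mu+d\eta\big\},
\]
where $\partial_\nu$ acts on $x$. At active points, $|g-\gh_j(x)|\lesssim\lambda^{5/2}$. Applying \eqref{eq:noise} to the first derivatives of $H$ gives
\[
 |\partial_\nu\gh_j(x)|\lesssim\lambda^{5/2}\left(\frac1h+\frac{|\partial_\nu\gh_{j-1}(x)|}{r}\right).
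\]
Take for $\nu$ the coordinate directions of $(s,t)$ at $x$. By (c) at level $j-1$ and \eqref{eq:slack}, we obtain $h|\nabla_sG_j|+w|\partial_tG_j|\lesssim\lambda^2$ at $x$. This also holds for $j=0$, where the pilot term vanishes.

Every point $x=(s,x_q)$ equals $\chi(0,t(x)/W)$ in the chart based at $z=s$. If $|t(x)|\ge RW$, we have just proved (c) at $x$. Otherwise, since $\nabla\varphi_z(z)=\nabla\varphi(z)$,
\[
 h\nabla_sG_j=J(z^*)\nabla_uF_j,\qquad w\,\partial_tG_j=(w/W)J(z^*)\partial_vF_j
\]
at that point. Both are $\lesssim1$ by (a). This proves (c) and completes the induction.

Choose $C_0$ so that $RW_d\le C_0^{d+1}w_d$ for every $z$ and $d$. A point with $|x-x_0|\le1/(2L)$ and $\dist(x,D)>\Delta_d$ has $|t(x)|>\Delta_d$. Statement (b), with $z=s$ and $u=0$, gives the theorem. \hfill$\blacksquare$

\subsection{Rate of convergence near the jump set}

No estimator can improve the exponent $\kappa$. This is classical (Korostelev and Tsybakov, 1993), and we recall the reason. Take $g=\one\{x_q>\varphi(s)\}$. For the uniform random design, let $\varphi$ be $1/2$ plus any subset of a family of about $ch_*^{-(q-1)}$ disjoint smooth bumps, each of width $h_*$ and height $ch_*^\beta=cn^{-\kappa}$. The region under one bump has volume of order $1/n$. With probability bounded away from zero it contains no design point, and the data are then the same whether or not that bump is present. For the grid, compare two constant functions $\varphi$ that are half a spacing apart and lie between the same two layers of design points.

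In either case, for some $g$, any estimator errs by at least $1/2$ with probability at least $c$ at a point whose distance from $D$ is at least $cn^{-\kappa}$. Averaging over these functions also shows that the worst-case integrated risk is at least $cn^{-\kappa}$. So the band in Theorem 1 is as thin as possible, up to logarithms.

\subsection{The iterate as a pilot estimator}

The bandwidths \eqref{eq:schedule} are chosen to separate the two sides of a jump. To estimate the smooth pieces efficiently, we smooth once more. Let $h=n^{-\tau}$ for a fixed $\tau\in(0,1/q)$, and define
\[
 \omega_i(x)=K\!\left(\frac{X_i-x}{h}\right)\one\left\{|\gh_d(X_i)-\gh_d(x)|\le\frac3{\log n}\right\}.
\]
Fit a polynomial of degree $\ell$ to the $Y_i$ by least squares with these weights. Let $\gh(x)$ be its value at $x$, truncated to $[-\log n,\log n]$, and put $\gh(x)=0$ if the fit is not unique. For $\ell=0$ this is one more ALC step, with a uniform range kernel.

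\textbf{Theorem 2 }\textit{Assume T1--T4. Let $d$ be as in Theorem 1 with $\Delta_d\le h/\log^2n$, which holds for $d=d_n$ when $n$ is large. Suppose that either $\ell=\lceil\alpha\rceil-1$ (the polynomial case), or $\ell=0$ and $\alpha\le2$ (the constant case). Then for all large $n$, uniformly in $g$,}
\begin{align}
 E\{\gh(x)-g(x)\}^2&\le C\Big(h^{2\alpha}+\frac1{nh^q}\Big)\qquad\textit{if }x\in\Omega\textit{ and }\dist(x,D)>2h,\label{eq:point}\\
 E\int_\Omega(\gh-g)^2&\le C\Big(h^{2\alpha}+\frac1{nh^q}+\Delta_d\log^2n\Big).\label{eq:mise}
\end{align}
\textit{In the constant case, a term $Ch^3$ is added to the right side of \eqref{eq:mise}.}

The passage from an accurate pilot to a risk bound follows the idea of Salmon, Willett and Arias-Castro (2012, Theorem 2). We give a proof that covers the random design and the observations inside the band.

\textit{Proof.} Write $\Delta=\Delta_d$ and work in one cube of Step 1. Because of the truncation, an event of probability $O(n^{-2})$ contributes $O(n^{-2}\log^2n)$ to either risk, so we may assume $\mathcal E$. By T3, the points of $\Omega$ within distance $\delta$ of $D$ have volume at most $C\delta$. The points with $\dist(x,D)\le\Delta$ thus contribute at most $C\Delta\log^2n$ to \eqref{eq:mise}.

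Fix $x$ with $\dist(x,D)>\Delta$. We treat $t(x)>\Delta$, the other side being symmetric. Let $|y-x|\le h$. If $t(y)>\Delta$, then (b) gives
\[
 |\gh_d(y)-\gh_d(x)|\le2\lambda_d+Ch\le3/\log n,
\]
so the range kernel retains $y$. If $t(y)\le0$, let $z$ consist of the first $q-1$ coordinates of $y$. Both $x$ and $y$ are within $Ch$ of $z^*$. By (a) and (b), the function $\{\gh_d-g_0(z^*)\}/J(z^*)$ is at most $\frac12+o(1)$ at $y$ and equals $1+o(1)$ at $x$. So $y$ is discarded. Only the weights of points with $0<t(X_i)\le\Delta$ remain undetermined.

Let $\xi_i=(X_i-x)/h$, and let $\pi(\xi)$ be the vector of monomials of degree at most $\ell$, with the constant first. Put
\[
 \Gamma=\frac1{nh^q}\sum_i\omega_i(x)\pi(\xi_i)\pi(\xi_i)^\top.
\]
Since $\varphi$ is Lipschitz, there is a fixed cube of values of $\xi$ on which $K(\xi)\ge c$ and $t(x+h\xi)\ge t(x)$. Polynomials of degree $\ell$ with unit coefficient vector are uniformly Lipschitz on this cube, and their maximum modulus there is bounded below. So the cube has a fixed finite partition into subcubes such that each of these polynomials has modulus at least $c$ throughout one subcube. Each subcube contains at least $cnh^q$ of the $\xi_i$, and $[-1,1]^q$ contains at most $Cnh^q$. This is immediate for the grid, and holds with probability $1-O(n^{-2})$ for the random design by Bernstein's inequality. On this event the eigenvalues of $\Gamma$ are at least $c$.

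Let $T_x$ be the Taylor polynomial of $g_0+J$ at $x$ of degree $\ell$. Before truncation, which can only reduce the error, $\gh(x)-g(x)$ is the first coordinate of
\[
 \Gamma^{-1}\frac1{nh^q}\sum_i\omega_i(x)\pi(\xi_i)\{g(X_i)-T_x(X_i)+\epsilon_i\}.
\]
The Taylor remainders contribute at most $Ch^\alpha$ in the polynomial case, and at most $Ch$ in the constant case. The errors with $t(X_i)>\Delta$ have weights $K(\xi_i)$, which depend only on the design. Their contribution has second moment at most $C/(nh^q)$.

The other errors contribute at most $CZ\log n/(nh^q)$, where $Z$ counts the design points with $|\xi_i|\le1$ and $0<t(X_i)\le\Delta$. For the random design $Z$ is binomial with mean at most $Cnh^{q-1}\Delta$. For the grid, $Z\le Cnh^{q-1}\Delta$ because $\Delta\ge n^{-1/q}$. This contribution therefore has second moment at most
\[
 C\log^2n\left(\frac{\Delta^2}{h^2}+\frac{\Delta}{h}\cdot\frac1{nh^q}\right)\le C\left(\frac\Delta h+\frac1{nh^q}\right).
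\]
The set $\{\Delta<\dist(x,D)\le2h\}$ has volume at most $Ch$. Its contribution to the integrated risk is thus within the stated bound, including $Ch^3$ in the constant case.

If $\dist(x,D)>2h$, every point of the window is retained and $Z=0$. This proves \eqref{eq:point} in the polynomial case, which includes $\alpha=1$, $\ell=0$. In the constant case with $1<\alpha\le2$, the Taylor remainders contribute
\[
 h\,\Gamma^{-1}\nabla g(x)\cdot V+O(h^\alpha),\qquad V=\frac1{nh^q}\sum_iK(\xi_i)\xi_i.
\]
For the random design, $E|V|^2\le C\{h^2+1/(nh^q)\}$, because $K$ is even and $p$ is Lipschitz. For the grid, $V$ is a Riemann sum with mesh $n^{\tau-1/q}$ of a smooth, compactly supported function with integral zero. By Poisson summation it is smaller than any power of the mesh, so $|V|\le h$ for large $n$. This proves \eqref{eq:point}, and integrating it completes the proof of \eqref{eq:mise}. \hfill$\blacksquare$

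With $\alpha=2$, $\ell=0$ and $h=n^{-1/(q+4)}$, every step of the procedure is local constant, and \eqref{eq:point} gives
\[
 \big[E\{\gh(x)-g(x)\}^2\big]^{1/2}=O\big(n^{-2/(q+4)}\big)\qquad\text{for each }x\in\Omega\setminus D.
\]
This improves the rate $O(n^{-1/(q+2)})$ of Thompson and Braun (2020), for either design. The estimator is local, so this conclusion needs smoothness of $g$ only near $x$.

With $d=d_n$ and $h=n^{-1/(2\alpha+q)}$, Equation \eqref{eq:mise} gives
\begin{equation}\label{eq:final}
 E\int_\Omega(\gh-g)^2\le Cn^{-2\alpha/(2\alpha+q)}+n^{-\kappa}(\log n)^C.
\end{equation}
This holds in the polynomial case for every $\alpha\ge1$, and in the constant case for $\alpha\le3/2$. For Gaussian errors, the first term is the minimax rate even without jumps (Stone, 1982; Korostelev and Tsybakov, 1993). The second is optimal up to the logarithm by Section 3.1. The extra term $h^3$ for a local constant fit is the usual bias of a one-sided average (Arias-Castro, Salmon and Willett, 2012).

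\subsection{Iterative estimation}

The full procedure is:
\begin{enumerate}
\item Compute the isotropic local constant estimator with bandwidth $h_0$.
\item For $j=1,\dots,d$, smooth the original responses again by \eqref{eq:alc}, with the bandwidths \eqref{eq:schedule}.
\item Use $\gh_d$ as the pilot for the final smooth of Section 3.2.
\end{enumerate}
Each pass over the design points takes $O(n^2)$ operations. Theorem 1 also applies to any fixed $d$, because $\lambda_d$ is then a negative power of $n$. Since $\lambda_0^a\ge n^{-\kappa}$, it gives
\[
 \Delta_d=O\big(n^{-\kappa\{1-(1+\gamma)^{-d}\}}\big).
\]
In this bound, the gap to the optimal exponent shrinks geometrically with the number of iterations. In particular, suppose $\kappa>2\alpha/(2\alpha+q)$. Then a fixed number of iterations and a local polynomial fit give the exact minimax rate $O(n^{-2\alpha/(2\alpha+q)})$, with no logarithm.

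\section{Examples}

\subsection{One dimension}

For $q=1$, both designs have $\kappa=1$. Suppose $g$ has finitely many jumps and bounded second derivatives between them. Theorem 1 confines the blurring to intervals of length $(\log n)^C/n$. A final local linear smooth has integrated risk $O(n^{-4/5})$, as if the jumps were known. A final local constant smooth with $h=n^{-1/4}$ has integrated risk $O(n^{-3/4})$. The isotropic estimator attains only $n^{-1/2}$.

\subsection{A two-dimensional fire front}

Let $q=2$ and $\alpha=2$. On a grid, \eqref{eq:final} gives $n^{-1/2}$ up to logarithms. This exponent is optimal, and it was already available from a linear pilot (Salmon, Willett and Arias-Castro, 2012).

The gain from iteration appears when the sampling locations are random. For a $C^2$ front the band has width $n^{-2/3}$, and for a $C^3$ front it has width $n^{-3/4}$, both up to logarithms. Neighbouring observations are typically $n^{-1/2}$ apart, so both bands are much thinner than the design spacing. For every $\beta>2$, a final local linear smooth has integrated risk $O(n^{-2/3})$. The circular front simulated by Thompson and Braun (2020) satisfies T3 for every $\beta$. Under random sampling it is therefore resolved to within $O(n^{-1+\varepsilon})$, for any $\varepsilon>0$, by a number of ALC steps that depends only on $\varepsilon$.

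\section{Discussion and conclusions}

We have shown that the range kernel need not slow convergence away from the jumps. Near them, iterating the ALC estimator with decreasing bandwidths attains the optimal exponent for boundaries of any smoothness. This gives an asymptotic answer to the questions of Thompson and Braun (2020) about bandwidths and repeated smoothing.

Some of our assumptions are stronger than theirs. We require independent sub-Gaussian errors and a smooth kernel. The results near $D$ also require jumps bounded away from zero and a boundary without corners or junctions.

The results are asymptotic, and we report no numerical experiments. The constants $a$ and $\gamma$ were chosen to keep the proof short. As a result, the power of the logarithm and the sample size at which the bounds apply are very large, and \eqref{eq:schedule} should not be read as a practical tuning rule. The bandwidths also depend on $\alpha$ and $\beta$. It remains open to choose them from the data and to find the smallest logarithmic factor that the iteration can achieve.

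\section*{References}

Arias-Castro, E., Salmon, J. and Willett, R. (2012). Oracle inequalities and minimax rates for nonlocal means and related adaptive kernel-based methods. \textit{SIAM Journal on Imaging Sciences} 5, 944--992.

Buades, A., Coll, B. and Morel, J.-M. (2006). Neighborhood filters and PDE's. \textit{Numerische Mathematik} 105, 1--34.

Hristache, M., Juditsky, A. and Spokoiny, V. (2001). Direct estimation of the index coefficient in a single-index model. \textit{Annals of Statistics} 29, 595--623.

Imaizumi, M. and Fukumizu, K. (2022). Advantage of deep neural networks for estimating functions with singularity on hypersurfaces. \textit{Journal of Machine Learning Research} 23. arXiv:2011.02256.

Korostelev, A. P. and Tsybakov, A. B. (1993). \textit{Minimax Theory of Image Reconstruction}. Lecture Notes in Statistics 82. Springer.

Maleki, A., Narayan, M. and Baraniuk, R. G. (2012). Suboptimality of nonlocal means for images with sharp edges. \textit{Applied and Computational Harmonic Analysis} 33. arXiv:1111.5867.

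Maleki, A., Narayan, M. and Baraniuk, R. G. (2013). Anisotropic nonlocal means denoising. \textit{Applied and Computational Harmonic Analysis} 35. arXiv:1112.0311.

Polzehl, J. and Spokoiny, V. (2000). Adaptive weights smoothing with applications to image restoration. \textit{Journal of the Royal Statistical Society, Series B} 62, 335--354.

Salmon, J., Willett, R. and Arias-Castro, E. (2012). A two-stage denoising filter: the preprocessed Yaroslavsky filter. arXiv:1208.6516.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \textit{Annals of Statistics} 10, 1040--1053.

Thompson, J. R. J. (2024). Iterative smoothing for change-point regression function estimation. \textit{Journal of Applied Statistics}. doi:10.1080/02664763.2024.2352759.

Thompson, J. R. J. and Braun, W. J. (2020). Anisotropic local constant smoothing for change-point regression function estimation. arXiv:2012.00180.

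Tomasi, C. and Manduchi, R. (1998). Bilateral filtering for gray and color images. \textit{Proceedings of the International Conference on Computer Vision}, 839--846.

Yaroslavsky, L. P. (1985). \textit{Digital Picture Processing}. Springer.

Zhang, Q., Shen, X., Xu, L. and Jia, J. (2014). Rolling guidance filter. \textit{Proceedings of the European Conference on Computer Vision}, 815--830.

\end{document}
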